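# Adaptive Averaging with Polylogarithmic Complexity in Fixed Dimension for Monotone Problems of Bounded Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the averaging iteration $x_{k+1}=x_k+a_k(T(x_k)-x_k)$ in $R^n$, in which only the step sizes may be chosen. Magnanti and Perakis proved that it converges under two conditions involving the unknown solutions. We give an explicit step size rule that evaluates $T$ once per step and needs no problem constants. It converges for every continuous map for which nonnegative steps can meet their conditions, in the Euclidean norm, from every starting point.

If $I-T$ is monotone, Lipschitz and angle-bounded, and a fixed point exists, the rule reaches residual $\varepsilon$ in $O(\log^n(1/\varepsilon))$ steps. It needs no contraction, error bound or growth condition. This covers the gradient and projection maps of all solvable smooth convex problems, where bounded or predetermined steps have only polynomial worst-case rates. The constant depends on the asymmetry bound, which is unavoidable, and is very large as a function of $n$.

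**Key Words:** Fixed Point Problems, Variational Inequalities, Averaging, Long Steps, Angle-Bounded Maps.

## 1 Introduction

Many algorithms for optimization and equilibrium problems are described by a map $T:R^n\to R^n$ whose fixed points are the solutions. Write $F=I-T$. Averaging methods [8], [16] seek a zero of $F$ through the iteration

$$x_{k+1}=x_k+a_k(T(x_k)-x_k)=x_k-a_kF(x_k). \tag{1}$$

Magnanti and Perakis [15] proposed choosing $a_k$ adaptively, possibly outside $[0,1]$. Their main result, Theorem 1 of [15], states that (1) converges to a fixed point under two assumptions.

- **A1.** No step increases the distance to any fixed point.
- **A2.** If the decrease in squared distance, divided by $\|F(x_k)\|^2$, tends to zero, then every limit point is a fixed point.

That theorem gives no rate. It leaves open how much adaptive steps can gain when $T$ is not a contraction.

For nonexpansive maps, the choice $a_k=1/2$ reaches $\|F(x_k)\|\le\varepsilon$ in $O(\varepsilon^{-2})$ steps. Error bounds give further rates (Borwein, Li and Tam [3]; Liu and Lourenço [14]), and these are linear when the error bound is linear. Giselsson, Fält and Boyd [10] add a line search with long steps that preserves convergence of the residual. For gradients of convex functions, the predetermined long steps of Altschuler and Parrilo [1] improve the exponent of the polynomial rate.

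The closest work we know is that of Davis, Drusvyatskiy and Jiang [7]. They alternate short and long gradient steps and obtain local, nearly linear convergence. Their functions need not be convex, but must have fourth-order growth and further regularity near the solutions. We know of no earlier step size rule for (1) with a polylogarithmic bound for all smooth convex functions, even in the plane.

In this paper we prove the following for maps that have a fixed point.

1. One explicit rule converges for every continuous map on which nonnegative steps can meet A1 and A2 from every starting point (Proposition 1 and Theorem 1(i)).
2. The same rule needs $O(\log^n(1/\varepsilon))$ steps if $F$ is monotone and Lipschitz and the trajectories of $\dot\xi=-F(\xi)$ have bounded winding (Theorem 1(ii)). This is our main result.
3. Angle-bounded Lipschitz maps have bounded winding (Theorem 3). For projection maps of smooth convex problems, the constant in the bound therefore depends only on $n$ (Corollary 1).
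4. A variant also keeps the optimal order $\varepsilon^{-2}$ on all nonexpansive maps (Theorem 2).

These results concern what step sizes alone can achieve. Cutting plane methods, which leave the line in (1), need only $O(n\log(1/\varepsilon))$ evaluations for nonexpansive maps [13]. Our constants are doubly exponential in $n$, and we make no claim of practical efficiency.

Several ingredients have precedents. Normalized steps of geometrically decreasing length are classical in subgradient optimization [11]. Nested short and long Euler steps appear in the telescopic integrators of Gear and Kevrekidis [9]. Recursion on the dimension produces powers of a logarithm in bisection methods [18]. The convergence in item 1 rests on a standard quasi-Fejér argument [5].

### 1.1 Preliminaries: Monotonicity, Winding and Asymmetry

We use the Euclidean norm. A linear change of variables handles any known norm $\|\cdot\|_G$ of the kind used in [15]. Throughout, $T$ is continuous on $R^n$ and has a fixed point. We let $R$ be the distance from $x_0$ to the set of fixed points, and put

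$$N(\varepsilon)=\min\{k:\|F(x_k)\|\le\varepsilon\}.$$

If an iterate is a fixed point, we stop and regard the sequence as constant from then on.

**Definition 1:** $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. It is *acute* if $\langle F(x),x-x^*\rangle>0$ whenever $x^*$ is a fixed point and $x$ is not.

The map $T$ is nonexpansive exactly when $\langle F(x)-F(y),x-y\rangle\ge\frac12\|F(x)-F(y)\|^2$ for all $x,y$. In that case $F$ is monotone, acute and 2-Lipschitz. Each property in Definition 1 implies

$$\langle F(x),x-x^*\rangle\ge0\quad\text{for all } x \text{ and all fixed points } x^*. \tag{2}$$

**Proposition 1:** *Suppose that from every starting point some sequence of nonnegative step sizes satisfies A1 and A2. Then $F$ is acute.*

**Proof:** Start at a point $x$ that is not fixed. By A2 some step is nonzero. For the first such step $a>0$, A1 reads $2\langle F(x),x-x^*\rangle\ge a\|F(x)\|^2>0$. Q.E.D.

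**Definition 2:** Let $F$ be monotone and Lipschitz. A number $\Lambda\ge1$ is a *winding bound* for $F$ if every compact arc of every solution of $\dot\xi=-F(\xi)$ has length at most $\Lambda$ times its diameter.

**Definition 3** ([2], [4]): $F$ is *$\alpha$-angle-bounded*, where $\alpha\ge1$, if

$$\langle F(x)-F(z),z-y\rangle\le\alpha\langle F(x)-F(y),x-y\rangle\quad\text{for all }x,y,z. \tag{3}$$

For a set-valued operator we require (3) for all choices of values.

Taking $z=y$ shows that (3) implies monotonicity. Subdifferentials of convex functions satisfy (3) with $\alpha=1$, as one sees by adding three subgradient inequalities. Thus $\alpha$ limits the asymmetry of $F$ and places no restriction on its conditioning.

Put $u(x)=F(x)/\|F(x)\|$. A *move of length $h$* replaces $x$ by $x^+=x-hu(x)$. It is the step (1) with $a=h/\|F(x)\|$. A *path* is a succession of moves. Its *length* is the sum of their lengths, and its *energy* is the sum of their squared lengths. For every point $z$,

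$$\|x^+-z\|^2=\|x-z\|^2-2h\langle u(x),x-z\rangle+h^2. \tag{4}$$

**Lemma 1** (see [5]): *Assume (2). An infinite path of finite energy, with move lengths $h_k$, is bounded and satisfies $\sum_kh_k\langle u(x_k),x_k-x^*\rangle<\infty$ for each fixed point $x^*$. If one of its limit points is a fixed point, the path converges to that point.*

**Proof:** By (2) and (4), the quantity $\|x_k-x^*\|^2+\sum_{j\ge k}h_j^2$ decreases by $2h_k\langle u(x_k),x_k-x^*\rangle\ge0$ at step $k$. If $x^*$ is a limit point, this quantity tends to zero. Q.E.D.

Section 2 presents the rule and the main theorem. Section 3 treats particular classes of maps, Section 4 gives lower bounds, and Section 5 lists open questions.

## 2 Direction Testing Methods: A General Case

### 2.1 A Recursive Averaging Framework

**Example:** Let $F(x,y)=(x,\mu y)$ with $\mu>0$ tiny. At most points $F$ is almost horizontal, so a move of moderate length hardly changes $y$. Moves of shrinking length act as a bisection on $x$. After about $\log(1/\mu)$ halvings, the direction of $F$ acquires a substantial vertical component. A long move then makes progress in $y$.

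The framework applies this idea recursively. It uses short moves to turn the direction of $F$ out of a given subspace, and it takes longer moves along a full set of independent directions.

Fix an integer $s\ge1$, which serves as a guess for the winding bound. Set $Q=n(15s)^9$ and $c_0=\ell_0=1$. For $m=1,\dots,n$ define

$$\gamma_m=\prod_{j=0}^{m-1}\frac{c_j}{2m},\qquad b_m=\frac{Q^2\ell_{m-1}}{\gamma_m},\qquad \ell_m=5Qb_m\ell_{m-1},\qquad c_m=\frac1{100\,\ell_m}. \tag{5}$$

The $b_m$ are integers, $b_m\ge Q^2$, and $c_m\le c_j/2$ for $j<m$. Let $P_V$ denote orthogonal projection onto a subspace $V$. The following two procedures act on the current point $x$.

> **Turn$(W,r)$.** Execute Stage$(W,r)$ repeatedly. Halve $r$ after each completed stage, and keep $r$ after each abandoned stage.
>
> *Test:* return as soon as $\operatorname{dist}(u(x),W)\ge c_{\dim W}$.

> **Stage$(V,r)$**, of *dimension* $m=\dim V\ge1$ and *radius* $r$. Let $p$ be the starting point and $h=r/b_m^2$. Perform $b_m^3$ sweeps. A *sweep* sets $W=\{0\}$ and then does the following $m$ times:
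>
> 1. call Turn$(W,h)$;
> 2. replace $W$ by $W+\operatorname{span}\{P_Vu(x)\}$;
> 3. make a move of length $h/Q$.
>
> *Test:* the stage is *abandoned* as soon as $\|x-p\|\ge r$.

The test of a Turn is checked on entry, so Turn$(\{0\},h)$ returns at once. After every move, the tests of all active procedures are checked from the outermost to the innermost. The first test that holds ends its procedure and cuts off everything running inside it. A stage is *completed* if it makes all its moves and is neither abandoned nor cut off.

We call the moves in step 3 the stage's *own* moves. Its *substages* are the stages executed directly by its calls to Turn.

> **Run$(s)$**, with initial radius $r_0$. Execute Stage$(R^n,r)$ repeatedly, starting with $r=r_0$. Double $r$ after each abandoned stage and halve it after each completed one. The run *fails*, and ends immediately, in either of two events:
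>
> (F1) some stage, of any dimension $m$, accumulates $4Qb_m^3$ abandoned substages;
>
> (F2) a stage of dimension $n$ is abandoned after one of dimension $n$ has been completed.

**Scheme I:** Put $r_0=\|F(x_0)\|$. For $s=1,2,\dots$, make one move of length $r_0/s$, and then execute Run$(s)$ until it fails.

The scheme is an instance of (1) with positive step sizes. It evaluates $T$ only at the iterates.

#### Preliminary Observations

Because of the order of the tests, every move made during Stage$(V,r)$, at any depth, starts at a point with

$$\operatorname{dist}(u(x),V)<c_m. \tag{6}$$

At step 2 of a sweep, with $j=\dim W<m$, we therefore have $\operatorname{dist}(P_Vu(x),W)\ge c_j-c_m\ge c_j/2$. So $\dim W$ grows by one each time, and substages have dimension less than $m$. Every stage begins with a move, and the recursion is well defined.

Let $u_1,\dots,u_m$ be the directions $u(x)$ of the own moves in a full sweep. In an orthonormal basis of $V$, the matrix with rows $P_Vu_j$ has norm at most $m$. Its determinant has absolute value at least $\prod_{j<m}(c_j/2)$. Its least singular value is thus at least $\gamma_m$, and

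$$\sum_{j=1}^m|\langle P_Vu_j,y\rangle|\ge\gamma_m\|P_Vy\|\quad\text{for all } y. \tag{7}$$

**Lemma 2:** *Any initial portion of a stage of dimension $m$ and radius $r$ has length at most $\ell_mr$. Its energy is at most $5b_m^3h^2/Q\le r^2/Q^2$, where $h=r/b_m^2$.*

**Proof:** We use induction on $m$; for $m=1$ there are no substages. Write $b=b_m$.

All substages have radius at most $h$, and by (F1) at most $4Qb^3$ of them are abandoned. Within each of the at most $mb^3$ calls to Turn, the other substages have radii $h,h/2,h/4,\dots$. So the radii of all substages sum to at most $(4Q+2m)b^3h$. There are also at most $mb^3$ own moves, each of length $h/Q$.

Since $3m\le Q$, the length is at most $5Qb^3h\ell_{m-1}=\ell_mr$. The energy is at most $5Qb^3(h/Q)^2=(5Q/b)\,r^2/Q^2\le r^2/Q^2$. Q.E.D.

Put $H_s=2\prod_{m=1}^n(5Qb_m^3)$. This number depends only on $n$ and $s$, and increases with $s$.

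**Lemma 3:** *Assume (2). Let Run$(s)$ start at distance $R_s$ from a fixed point $x^*$, and put $\bar r=\max\{r_0,8R_s\}$.*

*(i) The run has length at most $3\ell_n\bar r$ and energy at most $3\bar r^2/Q^2$.*

*(ii) Let $\varepsilon,\varrho>0$ be such that $\|F(x)-F(y)\|\le\varepsilon/2$ for all points $x,y$ of the run with $\|x-y\|\le\varrho$. Put $\lambda=2+\log_2(\bar r/\min\{\varrho,r_0\})$. Within $H_s\lambda^n$ moves, the run either fails or reaches a point with $\|F(x)\|\le\varepsilon$.*

*(iii) If the run never fails, it converges to a fixed point.*

**Proof:** (i) Suppose that a stage of dimension $n$ and radius $r$ is abandoned during the initial doubling. By Lemma 2, the energy so far is at most $2r^2/Q^2\le r^2/16$. By (2) and (4), all points so far lie within $R_s+r/4$ of $x^*$. Hence $r\le2R_s+r/2$, that is, $r\le4R_s$.

The radii in dimension $n$ therefore double up to a value at most $\bar r$. By (F2) they only halve afterwards, so their sum is at most $3\bar r$. Now apply Lemma 2.

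(ii) Consider an initial portion of the run in which every move starts at a point with $\|F(x)\|>\varepsilon$. We claim that each stage completed in this portion has radius $r>\varrho$.

Suppose instead that $r\le\varrho$, and let $p$ be the starting point of the stage. Then $\|F(x)-F(p)\|<\|F(p)\|/2$ throughout the stage, so $\langle u(x),u(p)\rangle\ge1/2$. Every move thus advances along $-u(p)$ by at least half its length. The own moves alone have total length $mb_mr/Q\ge2r$. The stage would end at distance at least $r$ from $p$, contradicting completion.

Each call to Turn therefore contains at most $\lambda$ stages that are not abandoned. A stage of dimension $m\ge2$ then has at most $mb_m^3$ own moves and $(4Q+m\lambda)b_m^3$ substages. A stage of dimension one has at most $b_1^3$ moves. By induction, a stage of dimension $m$ makes at most $\lambda^{m-1}\prod_{j\le m}(5Qb_j^3)$ moves. Finally, there are at most $\log_2(\bar r/r_0)+\lambda\le2\lambda$ stages of dimension $n$.

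(iii) We may assume that no iterate is a fixed point. By (i) the run converges. Since $F$ is uniformly continuous on bounded sets, (ii) applies for every $\varepsilon>0$ and gives $\liminf\|F(x_k)\|=0$. Q.E.D.

#### Convergence Analysis

It remains to show that a run does not fail once $s$ is large enough. The next lemma shows that a completed stage confines the iterates, whatever the conditioning of $F$.

**Lemma 4:** *Let $F$ be monotone. If Stage$(V,r)$ is completed, then the Stage$(V,r/2)$ that follows it in the same Turn or Run is not abandoned.*

**Proof:** Let $p$ be the starting point of the completed stage. Write $m=\dim V$, $b=b_m$ and $h=r/b^2$. Consider the compact convex set

$$Z=\{y:\ \|y-p\|\le2r,\ \operatorname{dist}(y-p,V)\le r/50\}.$$

By (6) and Lemma 2, the component of $x$ orthogonal to $V$ changes by at most $c_m\ell_mr=r/100$ during the first stage. It changes by at most $r/200$ during the second. Every move of either stage also starts within $3r/2$ of $p$. So all these moves start in $Z$.

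A variational inequality with a continuous map on a nonempty compact convex set has a solution [12]. Thus some $z\in Z$ satisfies $\langle F(z),y-z\rangle\ge0$ for all $y\in Z$. By monotonicity,

$$\langle F(y),y-z\rangle\ge0\quad\text{for all }y\in Z. \tag{8}$$

Let sweep $i$ of the first stage start at $y_i$ and have length $d_i$. Let its own moves start at the points $y_{ij}$, and put $u_{ij}=u(y_{ij})$. Sum (4) over the first stage, and use (8) to discard the inner products belonging to all other moves. This gives

$$\frac{2h}Q\sum_{i,j}\langle u_{ij},y_{ij}-z\rangle\le\|p-z\|^2+\frac{r^2}{Q^2}\le5r^2. \tag{9}$$

By (8), each term on the left equals its absolute value. Since $\|y_i-z\|\le3r$, it follows from (6) and (7) that

$$\sum_j\langle u_{ij},y_{ij}-z\rangle\ge\sum_j\big(|\langle P_Vu_{ij},y_i-z\rangle|-3c_mr-d_i\big)\ge\gamma_m\|P_V(y_i-z)\|-3mc_mr-md_i .$$

Average over the $b^3$ sweeps, using (9) and $\sum_id_i\le\ell_mr$. For some $i$,

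$$\gamma_m\|P_V(y_i-z)\|\le\Big(\frac{5Q}{2b}+3mc_m+\frac{m\ell_m}{b^3}\Big)r\le\Big(\frac52+1+1\Big)\frac{\gamma_mr}{Q}\le\frac{\gamma_mr}{100},$$

where the second inequality follows from (5).

The component of $y_i-z$ orthogonal to $V$ has norm at most $r/100+r/50$. Hence $\|y_i-z\|\le r/25$. By (4), (8) and Lemma 2, every later point $x$ of the two stages satisfies

$$\|x-z\|^2\le(r/25)^2+2r^2/Q^2\le(r/20)^2 .$$

The second stage therefore stays within $r/10$ of its starting point. Q.E.D.

An *$h$-crossing* of a path is a subpath whose endpoints are at least $h$ apart. Let $\nu(h)$ be the largest number of $h$-crossings of which no two share a move.

**Lemma 5:** *Let $F$ be monotone and Lipschitz with winding bound $\Lambda$. Every finite path of diameter $D$ and energy $E$ satisfies*

$$\nu(h)\le(15\Lambda)^9\big((D/h)^{3/2}+E/h^2\big)\quad\text{for all } h>0.$$

**Proof:** Put $B=36\Lambda^2$ and $\omega=1/(200\Lambda B)$.

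*Step 1. If $D\le2Bh$ and $E\le\omega^2h^2$, then $\nu(h)\le5\Lambda B$.*

Write the path in the form (1) and put $t_k=\sum_{j<k}a_j$. Define $x(t)=x_k-(t-t_k)F(x_k)$ on $[t_k,t_{k+1}]$. Let $\xi$ solve $\dot\xi=-F(\xi)$ with $\xi(0)=x(0)$ over the same total time. Let $\ell$ be its length, and put $\delta=\max_t\|x(t)-\xi(t)\|$. On $(t_k,t_{k+1})$, monotonicity gives

$$\frac12\frac d{dt}\|x-\xi\|^2\le\langle F(x_k)-F(\xi),x_k-x\rangle\le(t-t_k)\|F(x_k)\|^2+\sqrt E\,\|\dot\xi\|.$$

Integrating, $\delta^2\le E+2\sqrt E\,\ell$. Also $\ell\le\Lambda(D+2\delta)$. Therefore

$$\delta^2\le h^2/40000+h^2/50+h\delta/50,$$

which forces $\delta\le h/4$. During each $h$-crossing, $\xi$ then travels at least $h/2$. So $\nu(h)\le2\ell/h\le\Lambda(4B+1)\le5\Lambda B$.

*Step 2. The general case.* Cut the path into consecutive pieces. End a piece as soon as its endpoints are at least $Bh$ apart or its energy reaches $\omega^2h^2$. There are at most $\nu(Bh)+E/(\omega h)^2+1$ pieces.

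Step 1 applies to each piece with its last move removed. Every crossing either lies in such a shortened piece or contains the last move of a piece. Since $5\Lambda B+1\le B^{3/2}$,

$$\nu(h)\le B^{3/2}\big(\nu(Bh)+E/(\omega h)^2+1\big).$$

If $h>D$, then $\nu(h)=0$. Otherwise iterate this inequality until the scale exceeds $D$. Summing the two geometric series gives

$$\nu(h)\le2B^{3/2}(D/h)^{3/2}+2B^{3/2}\omega^{-2}E/h^2 .$$

Finally, $2B^{3/2}\omega^{-2}=432\cdot7200^2\Lambda^9\le(15\Lambda)^9$. Q.E.D.

**Proposition 2:** *If $F$ is monotone and Lipschitz with winding bound $\Lambda\le s$, then Run$(s)$ never fails.*

**Proof:** Lemma 4 excludes (F2). Suppose that (F1) occurs in a stage of dimension $m$ and radius $r$. Write $b=b_m$ and $h=r/b^2$.

By Lemma 4, a call to Turn can abandon stages only before it completes one. All $4Qb^3$ abandoned substages therefore have radius $h$. They are $h$-crossings, and no two share a move.

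The path of the stage so far has diameter at most $2r=2b^2h$. By Lemma 2 its energy is at most $5b^3h^2/Q$. Lemma 5 gives

$$4Qb^3\le Q\big(2^{3/2}b^3+5b^3/Q\big)<4Qb^3,$$

a contradiction. Q.E.D.

**Theorem 1:** *Let $T:R^n\to R^n$ be continuous and have a fixed point, and let Scheme I generate $\{x_k\}$.*

*(i) If $F=I-T$ is acute, then $\{x_k\}$ converges to a fixed point.*

*(ii) If $F$ is monotone and $L$-Lipschitz with winding bound $\Lambda$, then $\{x_k\}$ has finite length and converges to a fixed point. Moreover, for every $\varepsilon>0$,*

$$N(\varepsilon)\le C(n,\Lambda)\,\log^n\Big(2+L+\frac R\varepsilon\Big), \tag{10}$$

*where $C(n,\Lambda)$ depends only on $n$ and $\Lambda$.*

**Proof:** In both cases (2) holds. Let $x^*$ be a fixed point nearest to $x_0$, and let $R_s$ be the distance to $x^*$ at the start of Run$(s)$. Write $Q_s$ for the value of $Q$ in that run, and note that $\sum_s3/Q_s^2<10^{-3}$.

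We claim that $R_s\le2(R+r_0)$ for every $s$. If this holds for all earlier runs, then $\bar r\le16(R+r_0)$ in each of them. By Lemma 3(i), their total energy is at most $(R+r_0)^2$. The moves outside the runs have total energy at most $2r_0^2$. By (4),

$$R_s^2\le R^2+2r_0^2+(R+r_0)^2\le4(R+r_0)^2 .$$

This proves the claim, and shows that the whole path has finite energy.

(i) If some run never fails, apply Lemma 3(iii). Otherwise the scheme makes a move of length $r_0/s$ for every $s$. These lengths are not summable. By Lemma 1, the iterates are bounded and $\langle F(x_k),x_k-x^*\rangle\to0$ along a subsequence. By acuteness, any limit point of this subsequence is a fixed point. Lemma 1 then gives convergence.

(ii) Let $S=\lceil\Lambda\rceil$. By Proposition 2, some run with $s\le S$ never fails. Lemma 3 gives finite length and convergence.

For (10) we may assume $\varepsilon<r_0$, since otherwise $N(\varepsilon)=0$. We have $r_0\le LR$, so $\bar r\le16(1+L)R$ in every run. Lemma 3(ii), with $\varrho=\varepsilon/(2L)$, yields

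$$N(\varepsilon)\le S+SH_S\Big(2+\log_2\frac{32(1+L)^2R}{\varepsilon}\Big)^n .$$

This implies (10). Q.E.D.

**Remark:** The scheme does not enforce A1, and its residuals need not decrease monotonically. Estimate (10) concerns the first iterate with a small residual, which the scheme can recognize.

## 3 Direction Testing Methods: Specific Cases

### 3.1 Nonexpansive Maps

For nonexpansive maps we can also retain the classical guarantee when no winding bound exists.

**Scheme II:** Proceed as in Scheme I, but replace the single move before Run$(s)$ by $(256\,n^nsH_s)^2$ steps with $a_k=1/2$.

**Theorem 2:** *Let $T:R^n\to R^n$ be nonexpansive and have a fixed point. Then Scheme II converges to a fixed point, and $N(\varepsilon)\le11R^2/\varepsilon^2$. If $F$ has winding bound $\Lambda$, then also*

$$N(\varepsilon)\le C'(n,\Lambda)\log^n(2+R/\varepsilon),$$

*where $C'(n,\Lambda)$ depends only on $n$ and $\Lambda$.*

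**Proof:** Let $x^*$ and $R_s$ be as in the proof of Theorem 1. A step with $a_k=1/2$ decreases $\|x_k-x^*\|^2$ by at least $\|F(x_k)\|^2/4$, which is its energy. Since $r_0\le2R$, the same induction gives $R_s\le2R$ and $\bar r\le16R$, and bounds the total energy of the runs by $R^2$. Consequently

$$\sum\|F(x_k)\|^2\le8R^2, \tag{11}$$

where the sum extends over the steps outside the runs.

If every run fails, there are infinitely many such steps. Then (11) and Lemma 1 give convergence. Otherwise Lemma 3(iii) applies.

Now let $\varepsilon<r_0$. Lemma 3(ii) applies with $\varrho=\varepsilon/4$ and $\lambda\le\log_2(256R/\varepsilon)$. Since $\log_2y\le ny^{1/n}$, we have $\lambda^n\le256\,n^nR/\varepsilon$.

By (11), at most $8R^2/\varepsilon^2$ of the first $N(\varepsilon)$ steps lie outside the runs. If Run$(s)$ is the last run begun during these steps, it follows that $256\,n^nsH_s\le\sqrt8R/\varepsilon$. The runs therefore contribute at most $sH_s\cdot256\,n^nR/\varepsilon\le3R^2/\varepsilon^2$ steps. This proves the first bound.

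If $\Lambda$ is a winding bound, at most $\lceil\Lambda\rceil$ runs occur by Proposition 2. The number of steps outside them is bounded in terms of $n$ and $\Lambda$. Lemma 3(ii) gives the second bound. Q.E.D.

### 3.2 Angle-Bounded Maps

Let $F$ be monotone and Lipschitz. Let $\xi$ be a nonconstant solution of $\dot\xi=-F(\xi)$, and put $v=F(\xi)$. By monotonicity, $\|\xi(t+\tau)-\xi(t)\|$ is nonincreasing in $t$. So the speed $\|v(t)\|$ is nonincreasing. It is positive by uniqueness of solutions.

The next lemma gives smoothing estimates for such trajectories; see [2] for earlier work on this class of operators.

**Lemma 6:** *Let $F$ be Lipschitz and $\alpha$-angle-bounded. Consider an arc $\xi([0,\bar t\,])$ with diameter $D$ and chord $d=\|\xi(\bar t)-\xi(0)\|$.*

*(i) $D\le120\,\alpha d$.*

*(ii) If $\|v(\bar t)\|\ge\|v(0)\|/2$, the arc has length at most $648\,\alpha D$.*

**Proof:** Put $q(t,t')=\langle v(t)-v(t'),\xi(t)-\xi(t')\rangle$.

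(i) Let $\bar\xi$ be the time average of $\xi$ on $[0,\bar t\,]$. Then

$$\iint q=2\bar t\int\langle v,\xi-\bar\xi\rangle=\bar t\,\big(\|\xi(0)-\bar\xi\|^2-\|\xi(\bar t)-\bar\xi\|^2\big)\le2\bar t\,dD .$$

So $\int_0^{\bar t}q(t,t')\,dt\le2dD$ for some $t'$. Apply (3) with $x=\xi(t)$, $y=\xi(t')$ and $z=\xi(\tau)$, and integrate in $t$:

$$\langle\xi(0)-\xi(\bar t)-\bar t\,v(\tau),\ \xi(\tau)-y\rangle\le2\alpha dD .$$

Put $\beta=\sqrt{6\alpha dD}\ge d$. The last inequality shows that the derivative of $\|\xi(\tau)-y\|^2$ is at most $\beta^2/\bar t$ on $[0,\bar t\,]$.

Integrating from $t'$ gives $\|\xi(\bar t)-y\|\le\beta$, and hence $\|\xi(0)-y\|\le2\beta$. Integrating from $0$ then gives $\|\xi(\tau)-y\|^2\le5\beta^2$ for all $\tau$. Thus $D^2\le20\beta^2=120\alpha dD$.

(ii) Let $\sigma=\|v(0)\|$. Extend $\xi$ and $v$ outside $[0,\bar t\,]$ by their endpoint values, and define

$$\psi(t,t')=\langle v(t'),\xi(t)-\xi(t')\rangle,\qquad\Psi(\tau)=\frac1\tau\int_{-\infty}^{\infty}\psi(t,t+\tau)\,dt .$$

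Then $\Psi(\tau)\le(\bar t+\tau)\sigma D/\tau$, and $\Psi(\tau)\to\int_0^{\bar t}\|v\|^2$ as $\tau\downarrow0$. By (3),

$$\psi(t,t')+\psi(t',t'')-\psi(t,t'')=\langle v(t'')-v(t'),\xi(t')-\xi(t)\rangle\le\alpha\,q(t,t''). \tag{12}$$

For $0\le t\le\bar t-\tau$ we have $q(t,t+\tau)=-\frac12\frac d{dt}\|\xi(t+\tau)-\xi(t)\|^2$. The integral over this range is at most $\sigma^2\tau^2/2$. Outside this range, $q(t,t+\tau)$ is nonzero on a set of measure at most $2\tau$, where it is at most $2\sigma^2\tau$. So $\int q(t,t+\tau)\,dt\le5\sigma^2\tau^2$.

Integrating (12) with $t'=t+\tau/2$ and $t''=t+\tau$ now gives $\Psi(\tau/2)\le\Psi(\tau)+5\alpha\sigma^2\tau$. Iterating,

$$\frac{\sigma^2\bar t}4\le\int_0^{\bar t}\|v\|^2\le\frac{(\bar t+\tau)\sigma D}\tau+10\alpha\sigma^2\tau .$$

Take $\tau=8D/\sigma$. Then $\sigma\bar t\le8(1+80\alpha)D\le648\alpha D$, and $\sigma\bar t$ bounds the length. Q.E.D.

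The last step of the next proof adapts the mean width argument of Manselli and Pucci [17]. It uses the relaxed form of self-contractedness studied by Daniilidis, Deville and Durand-Cartagena [6].

**Theorem 3:** *A Lipschitz, $\alpha$-angle-bounded map on $R^n$ has a winding bound that depends only on $n$ and $\alpha$.*

**Proof:** Put $\kappa=10^5\alpha^2$ and $\mu=1/(4n+4)$. Let $g$ be the least integer with $2^{1-g}\kappa\le\mu$. Call an arc *short* if its final speed is at least half its initial speed. By Lemma 6, the length of a short arc is at most $\kappa$ times the chord of any arc containing it.

Consider an arc of diameter $D$ and initial speed $\sigma>0$. Let $t_i$ be the first time at which its speed equals $2^{-gi}\sigma$, for those $i=0,\dots,M$ for which this happens. Put $p_i=\xi(t_i)$. These points are distinct, because the speeds at them differ. They cut the arc into pieces, each consisting of at most $g$ short arcs. Hence

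$$\text{length}\le g\kappa\Big(D+\sum_{i<M}\|p_{i+1}-p_i\|\Big). \tag{13}$$

Let $i<j<l$. Split $[t_i,t_j]$ at the successive halvings of the speed. The duration of each part is at most its length divided by its final speed. Summing gives

$$t_j-t_i\le2\kappa\|p_j-p_i\|/\|v(t_j)\| .$$

By monotonicity, $\|\xi(t)-p_l\|$ increases at rate at most $\|v(t_l)\|\le2^{-g}\|v(t_j)\|$. Therefore

$$\|p_j-p_l\|\le\|p_i-p_l\|+\mu\|p_j-p_i\| .$$

This also holds for $l=j$. Put $y=p_j-p_i$ and $z=p_l-p_i$. Squaring gives

$$\langle y,z\rangle\ge\tfrac14\|y\|^2-\mu\|y\|\|z\|\qquad(i<j\le l). \tag{14}$$

Fix $i<M$. By (14), the unit vectors pointing from $p_i$ to the later points have pairwise inner products at least $-\mu$. Let $w$ be the point of least norm in their convex hull. By Carathéodory's theorem, $w$ is a convex combination of at most $n+1$ of them, so $\|w\|^2\ge\frac1{n+1}-\mu=3\mu$. By minimality of $w$,

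$$\langle w,p_l-p_i\rangle\ge3\mu\|p_l-p_i\|\quad\text{for all } l>i .$$

Now take $y=p_{i+1}-p_i$. By (14), every $e$ in the ball of radius $2\mu$ about $w+y/\|y\|$ satisfies $\langle e,p_l-p_i\rangle\ge\|y\|/4$ for all $l>i$. This ball lies in $\{\|e\|\le3\}$.

Define $\phi_i(e)=\min_{l\ge i}\langle e,p_l\rangle$. The difference $\phi_{i+1}-\phi_i$ is nonnegative everywhere, and at least $\|p_{i+1}-p_i\|/4$ on the ball just described. Also $\phi_M-\phi_0\le3D$ on $\{\|e\|\le3\}$. Integrating over this set gives

$$\sum_{i<M}\|p_{i+1}-p_i\|\le12(6n+6)^nD .$$

By (13), $\Lambda=g\kappa\,(1+12(6n+6)^n)$ is a winding bound. Q.E.D.

### 3.3 Projection and Proximal Maps

**Proposition 3:** *Let $\varphi:R^n\to R$ be convex with 1-Lipschitz gradient. Let $A$ be maximal monotone and $\alpha$-angle-bounded. Then $T=(I+A)^{-1}(I-\nabla\varphi)$ is nonexpansive, and $F=I-T$ is $\max\{2,\alpha\}$-angle-bounded.*

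**Proof:** Write $f=\nabla\varphi$ and $w_x=F(x)-f(x)\in A(T(x))$. We use the standard inequality

$$\varphi(z)\ge\varphi(x)+\langle f(x),z-x\rangle+\tfrac12\|f(x)-f(z)\|^2. \tag{15}$$

Fix $x,y$ and put

$$\Delta=F(x)-F(y),\qquad q_f=\langle f(x)-f(y),x-y\rangle,\qquad q_A=\langle w_x-w_y,T(x)-T(y)\rangle .$$

Then $q_A\ge0$, and $q_f\ge\|f(x)-f(y)\|^2$ by (15). Hence

$$\langle\Delta,x-y\rangle=q_f+q_A+\|\Delta\|^2-\langle f(x)-f(y),\Delta\rangle\ge\tfrac12q_f+q_A+\tfrac12\|\Delta\|^2. \tag{16}$$

In particular, $T$ is nonexpansive. Next, $\langle F(x)-F(z),z-y\rangle$ equals

$$\langle f(x)-f(z),z-y\rangle+\langle w_x-w_z,T(z)-T(y)\rangle+\langle w_x-w_z,F(z)-F(y)\rangle .$$

We bound the three terms in turn.

- Adding (15) for the pairs $(x,z)$, $(z,y)$ and $(y,x)$ bounds the first term by $q_f-\frac12\|f(x)-f(z)\|^2$.
- The second term is at most $\alpha q_A$.
- Put $e=\Delta-(f(x)-f(z))$. Then $w_x-w_z=e-(F(z)-F(y))$. So the third term is at most $\frac14\|e\|^2\le\frac12\|\Delta\|^2+\frac12\|f(x)-f(z)\|^2$.

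The sum is at most $q_f+\alpha q_A+\frac12\|\Delta\|^2$, and (16) completes the proof. Q.E.D.

Let $K$ be nonempty, closed and convex, with projection $Pr_K$ and normal cone operator $N_K$. The problem $VI(f,K)$ asks for $x^*\in K$ with $\langle f(x^*),x-x^*\rangle\ge0$ for all $x\in K$.

**Corollary 1:** *Suppose that $VI(f,K)$ has a solution, and apply Scheme I or II to one of the following maps.*

*(i) $T=Pr_K(I-\rho f)$, where $f$ is the $L$-Lipschitz gradient of a convex function on $R^n$ and $0<\rho\le1/L$.*

*(ii) $T=(I+\rho f+N_K)^{-1}$, where $f:R^n\to R^n$ is continuous and $\alpha$-angle-bounded and $\rho>0$.*

*Then the iterates converge to a solution, and $N(\varepsilon)\le C\log^n(2+R/\varepsilon)$. The constant $C$ depends only on $n$ in case (i), and only on $n$ and $\alpha$ in case (ii).*

**Proof:** In both cases the fixed points of $T$ are the solutions of $VI(f,K)$. The operator $N_K$ is a subdifferential, and (3) is preserved by sums and positive multiples. Apply Proposition 3 with $A=N_K$ and $\nabla\varphi=\rho f$ in case (i), and with $A=\rho f+N_K$ and $\varphi=0$ in case (ii). Then use Theorem 3 together with Theorem 1 or 2. Q.E.D.

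With $K=R^n$, case (i) is gradient descent on an arbitrary smooth convex function that has a minimizer. With $f=I-Pr_{K'}$ and $\rho=1$, the map $T$ is the alternating projection map of two closed convex sets $K$ and $K'$.

## 4 On the Rate of Convergence

A polylogarithmic bound requires long steps, adaptivity, and some restriction on winding. The following elementary examples, all of a familiar kind, show this.

**Proposition 4:** *Let $0<\varepsilon\le R/2$.*

*(i) There is a nonexpansive gradient map on the line for which all step sizes with $|a_k|\le\bar a$ give $N(\varepsilon)\ge R/(4\bar a\varepsilon)$.*

*(ii) For any predetermined real $a_0,\dots,a_{k-1}$, there is a nonexpansive gradient map on the line with $|F(x_k)|\ge R/(2(k+1)^2)$.*

*(iii) There is a nonexpansive map of the plane, with winding bound $R/\varepsilon$, for which all real step sizes give $N(\varepsilon)\ge3R^2/(4\varepsilon^2)$.*

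**Proof:** (i) Take $F(x)=\max\{-2\varepsilon,\min\{x,2\varepsilon\}\}$ and $x_0=R$. Each step has length at most $2\bar a\varepsilon$, and $|F(x)|\le\varepsilon$ requires $|x|\le\varepsilon$.

(ii) Take $F(x)=\mu x$ with $0<\mu\le1$, and $x_0=R$. Then $F(x_k)=R\,\pi(\mu)$, where $\pi(\mu)=\mu\prod_{j<k}(1-a_j\mu)$. Markov's inequality for polynomials gives $1=\pi'(0)\le2(k+1)^2\max_{[0,1]}|\pi|$.

(iii) Let $T$ be the rotation by $2\theta$, where $\sin\theta=\varepsilon/R$. Then $\|F(x)\|=2\|x\|\sin\theta$, and $F(x)$ makes the angle $\pi/2-\theta$ with $x$. Along a trajectory, $\|\xi\|$ decreases at $\sin\theta$ times the speed, so $1/\sin\theta$ is a winding bound.

Every real step satisfies $\|x_{k+1}\|\ge\|x_k\|\cos\theta$. Hence $\|x_k\|^2\ge(1-k\sin^2\theta)R^2$. A residual of at most $\varepsilon$ requires $\|x_k\|\le R/2$, and so $k\sin^2\theta\ge3/4$. Q.E.D.

Parts (i) and (ii) separate Corollary 1 from all bounded step rules and from the final iterates of all predetermined schedules. Part (iii) shows that the constant in (10) must depend on $\Lambda$ when $n\ge2$. It also shows that the bound $11R^2/\varepsilon^2$ in Theorem 2 is optimal for iteration (1), up to an absolute constant.

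## 5 Conclusions and Open Questions

We have given an explicit step size rule that converges for every continuous acute map with a fixed point. For Lipschitz monotone maps of bounded winding, and in particular of bounded asymmetry, it needs only polylogarithmically many steps in each fixed dimension. Several questions remain.

- *Must the exponent of the logarithm grow with $n$?* We have not proved that it must.
- *Can the dependence of the constant on $n$ be reduced enough to give a practical method?*
- *Can a rule that satisfies A1, or one that minimizes a potential along each line as in [15], attain a comparable bound?*
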